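# PACKING NUMBERS DETERMINE THE BIT COST OF TRACKING THE FUSION CENTER'S POSTERIOR IN WELL-CONDITIONED GAUSSIAN LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine how many bits a network needs to keep its agents close to the posterior of a fusion center. The $N$ agents of a known, connected, undirected graph observe a $K$-dimensional Gaussian parameter through private Gaussian linear models. At every instant up to $T$, each must hold a belief within expected Kullback-Leibler divergence $\varepsilon$ of the centralized posterior. For bounded and persistently exciting regressors, small $\varepsilon$, and $T\ge(K/\varepsilon)^2$, the least worst-case expected number of bits is of order $(\Lambda K^2/\varepsilon+NK^{5/2}/\sqrt\varepsilon)\ln T$. The constants depend only on the conditioning of the regressors. Here $\Lambda$ is the sum of the packing numbers of the graph over all radii, which is of order $N$ on square grids and $N\ln N$ on paths. The lower bound allows randomization and unlimited interaction, provided that information is carried by bits and not by timing. For arbitrary regressors fixed in advance, we give a method that spends $O(\Lambda(K/\varepsilon+K^{3/2}/\sqrt\varepsilon))$ bits per nat learned by the fusion center, plus $O(\Lambda)$ bits per instant.

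**Index Terms**— Distributed estimation, Bayesian estimation, communication complexity, in-network computation

## 1. INTRODUCTION

In this paper we study the communication that cooperative agents need in order to share a Bayesian belief while data keep arriving. The setting is that of Wang and Djurić [1], where each agent alone knows its regressors and its noise covariance. Their method extends running consensus [2] and sends a real matrix and a real vector over every link at every instant. They judge it by the Kullback-Leibler (KL) divergence between an agent's belief and the posterior of a fusion center.

We ask how few bits any method can use while keeping this divergence below $\varepsilon$. For well-conditioned regressors, small $\varepsilon$ and long horizons, we show that the worst-case answer on every connected graph is

$$\Theta\Big(\Big(\frac{\Lambda K^2}{\varepsilon}+\frac{NK^{5/2}}{\sqrt\varepsilon}\Big)\ln T\Big),\qquad \Lambda=\sum_{r=1}^{d_G}\nu(r).\tag{1}$$

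Here $d_G$ is the diameter, and $\nu(r)$ is the largest number of agents at pairwise distances at least $r$. The first term pays for the posterior mean and the second for the posterior covariance.

Several lines of work touch this question. Minimax bounds for estimation from few bits concern a single estimate, made through a center or a blackboard [3, 4]. Distributed monitoring on a star has been used to track regression statistics entry by entry [5] and to track covariance matrices [6]. The decision loss caused by graph distances, with unlimited messages, is found in [7].

Closest to our lower bound is the work on computing one sum. Cut-based bounds appear in [8, 9]. Yang, Grover and Kar [10] improve on the cut-set bound by showing that distortion accumulates along a tree; their bounds concern one-pass schemes and become tight at high resolution. The streaming coin problem [11, 12] exhibits the logarithm that we find on paths, and a logarithm of the diameter appears in the upper bounds of [13]. Theorem 3 below gives the order of the cost of a Gaussian sum, at a fixed small distortion and for worst-case variances, on every graph and with unlimited interaction. To our knowledge, this theorem and (1) are new.

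Our method combines several known devices: multiscale aggregation trees [14], unbiased rounding [15], compressed gradient differences [16], Maurey's sampling method [17], dyadic blocks [18], and the shrinkage step of Frequent Directions [19].

Section 2 gives the model and Section 3 the method. The upper and lower bounds are proved in Section 4. Section 5 evaluates them on examples, and Section 6 concludes.

## 2. PROBLEM STATEMENT

The agents are the $N\ge2$ vertices of a connected undirected graph $G$, which they all know. At each instant $t\ge1$, agent $i$ observes

$$y_i[t]=H_i[t]\theta+w_i[t],$$

where $\theta\sim\mathcal N(0,I_K)$ and the noises $w_i[t]\sim\mathcal N(0,\Sigma_i)$ are all independent. We replace the flat prior of [1] by a proper one so that expected message lengths are defined. The matrices $H_i[t]$ and $\Sigma_i\succ0$ form the *design*. The design is fixed in advance, and each agent sees only its own part, as it arrives. Put

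$$P_i[t]=H_i[t]^\top\Sigma_i^{-1}H_i[t],\qquad s_i[t]=H_i[t]^\top\Sigma_i^{-1}y_i[t],$$

$$D[t]=I+\sum_{\tau\le t}\sum_iP_i[\tau],\qquad \eta[t]=\sum_{\tau\le t}\sum_is_i[\tau].$$

The fusion center's posterior is $\beta_{fc}[t]=\mathcal N(m[t],D[t]^{-1})$, where $m[t]=D[t]^{-1}\eta[t]$. For $\kappa\ge2$, a design is *$\kappa$-regular* if

$$\sum_iP_i[t]\preceq\kappa I\quad\text{and}\quad D[t]\succeq(1+t)I\qquad\text{for all }t.$$

After the data of an instant arrive, neighbors exchange bits for any finite number of rounds. They may use private and shared coins. An agent's next action is to send or await a bit on one of its links, and it depends only on the agent's data, its coins and the bits it has received.

As usual in communication complexity, silence carries no information. Who speaks next on a link, and when the link is finished for the instant, are determined by $t$, the shared coins and the bits that the link has carried. The strings that a link may carry over a given time interval are therefore prefix-free, given the past and the coins.

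Agent $i$ then announces a belief $\beta_i[t]$, which may be any distribution. A protocol is *$\varepsilon$-accurate* on a design if

$$\mathbb E\,D_{KL}\big(\beta_i[t]\,\|\,\beta_{fc}[t]\big)\le\varepsilon\qquad\text{for all }i\text{ and all }t\le T.$$

Its *cost* is the expected total number of bits sent up to time $T$. We write $B^*$ for the infimum of the worst-case cost on $\kappa$-regular designs, over protocols that are $\varepsilon$-accurate on all of them.

Replacing a belief by the Gaussian with the same mean and covariance does not increase the divergence. For a belief $\mathcal N(\hat\theta,W^{-1})$ and a posterior $\mathcal N(m,D^{-1})$,

$$2D_{KL}=(\hat\theta-m)^\top D(\hat\theta-m)+\sum_\lambda(\lambda-1-\ln\lambda),\tag{2}$$

where $\lambda$ runs over the eigenvalues of $W^{-1}D$. Since $\ln\lambda\ge1-1/\lambda$,

$$\sum_\lambda(\lambda-1-\ln\lambda)\le\operatorname{tr}(W^{-1}D+D^{-1}W-2I)=\|W^{-1/2}(D-W)D^{-1/2}\|_F^2.\tag{3}$$

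Below, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. The constants $c,C>0$ may change from line to line. They are absolute, except that they may depend on $\kappa$ in statements that involve it.

## 3. DISTRIBUTED ESTIMATION

### 3.1. An aggregation tree

Call a set *$r$-separated* if its pairwise distances are at least $r$. For $1\le r\le R\le d_G$ we have

$$d_G\le R\,\nu(R)\le4r\,\nu(r).\tag{4}$$

The first inequality follows by marking every $R$th vertex of a shortest path of length $d_G$. The second is trivial if $r>R/4$. Otherwise, take a largest $R$-separated set. From each of its points, follow a shortest path toward another point and mark the vertices at distances $0,r,2r,\dots$, up to $R/4$. The marks are $r$-separated, and there are at least $R/(4r)$ for each point.

In particular, $N\le\Lambda\le4N(1+\ln d_G)$. Let $R_{-1}=1$ and $R_j=2^{2^j}$ for $j\ge0$. Let $j^*$ be the last index with $R_j\le d_G$, and put $L_j=R_j\nu(R_j)$. The sum of $1/r$ between $R_j$ and $R_{j+1}$ is of order $2^j$, so (4) gives

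$$c\Lambda\le\sum_{j=-1}^{j^*}2^jL_j\le C\Lambda.\tag{5}$$

**Lemma 1** *There is a rooted tree with $n\le C\Lambda$ nodes, each hosted by an agent, such that every agent hosts a node and adjacent nodes have equal or adjacent hosts. Moreover, if the nodes have nonnegative weights with total at most $An$, and $\omega_v$ is the weight of the subtree of $v$, then*

$$\sum_v\log(2+\omega_v)\le C\Lambda\log(2+A).$$

*Proof:* For $j\le j^*$, let $\mathcal S_j$ be a maximal $R_j$-separated set. Let $\mathcal S_{j^*+1}$ consist of one agent $o$, who hosts the root. Every agent is within distance less than $R_j$ of $\mathcal S_j$. Hence $\mathcal S_j$ is connected by steps of length at most $2R_j$, and some walk in $G$ with at most $4L_j$ visits covers it.

Cut this walk into pieces of $R_{j+1}$ visits, the last possibly shorter. Extend each piece by a shortest path to $\mathcal S_{j+1}$, and regard the result as a chain of nodes. Attach its end to a visit of the same agent in walk $j+1$, or to the root if $j=j^*$.

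Each extension has length at most $\min(R_{j+1},d_G)$, and $d_G\le L_j$. So stage $j$ creates at most $CL_j$ nodes. Their heights $h_v$, the distances to their farthest descendants, are at most $4R_{j+1}$. By (5), $\sum_v\log(2+h_v)\le C\Lambda$, which also bounds $n$.

Nodes of equal height have disjoint subtrees, so $\sum_v\omega_v/(1+h_v)^2\le2An$. We sum the inequality

$$\log(2+\omega_v)\le2\log(1+h_v)+\log\big(2+\omega_v/(1+h_v)^2\big)$$

over $v$ and apply Jensen's inequality to the last term. □

### 3.2. Summation routines

An integer $a$ is sent with a self-delimiting code of length at most $C\log(2+a^2)$. By concavity, $b$ random integers with average second moment $\xi$ cost at most $Cb\log(2+\xi)$ bits in expectation. *Random rounding* to $g\mathbb Z$ moves each entry independently, and without bias, to one of the two nearest grid points. It adds variance at most $g^2/4$ per entry.

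In Lemmas 2 and 4, each agent places its input at one node that it hosts. Messages travel up the tree of Lemma 1, and the root's result is sent back down.

**Lemma 2** *Let the agents hold random vectors $u_i\in\mathbb R^K$. Suppose that $\mathbb E\|\sum_{i\in S}u_i\|^2\le\sum_{i\in S}a_i$ for every set $S$, where $\sum_ia_i\le A$. At cost $CK\Lambda\log(2+A)$, all agents obtain a vector $y$, and each keeps a residual $e_i$, such that $y+\sum_ie_i=\sum_iu_i$. The residuals are centered and uncorrelated, and $\sum_i\mathbb E\|e_i\|^2\le1$.*

*Proof:* Each node adds its input to its children's messages and rounds the sum randomly to $(nK)^{-1/2}\mathbb Z$. The root uses $K^{-1/2}\mathbb Z$ instead. Each host keeps the rounding errors of its nodes. These errors are martingale differences with total second moment at most $1/2$.

Suppose the subtree of a nonroot node has $n_v$ nodes and holds the inputs of $S$. The integers that it sends have average second moment at most $n\sum_{i\in S}a_i+n_v$. Lemma 1 bounds the resulting total cost. The root's message has expected length at most $CK\log(2+A)$ and crosses fewer than $n$ edges. □

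Sums of positive semidefinite matrices do not incur the factor $\Lambda$.

**Lemma 3** *Let the agents hold $X_i\succeq0$ with $X=\sum_iX_i\preceq I$, and let $q\ge1$. At cost $CNK^2\log(2q)$, all agents obtain a matrix $Y$ with $\mathbb E\|Y-X\|_F^2\le18K/q$.*

*Proof:* For each pair $(\lambda,u)$ in an orthonormal eigendecomposition of $X_i$, agent $i$ creates a Poisson number of *atoms*, with mean $q\lambda$. An atom is $ab^\top/q$, where $a$ and $b$ are fresh independent random roundings of $u$ to $K^{-1/2}\mathbb Z$. Thus $\|a\|,\|b\|\le2$, and an atom takes $CK$ bits. The total number $Z$ of atoms has mean at most $qK$.

Messages travel up a spanning tree of $G$. Each consists of fewer than $K$ atoms and one matrix with entries in $g\mathbb Z$, where $g=1/(q\sqrt K)$. An agent adds the matrices it receives and pools the atoms it receives with its own. If it then has at least $K$ atoms, it rounds their sum randomly to $g\mathbb Z$ and moves it into the matrix. This adds variance at most $K^2g^2=K/q^2$, hence at most $1/q^2$ per atom. The root broadcasts its message, whose total is $Y$.

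Let $\bar Y$ be the sum of $uu^\top/q$ over the atoms. Then $\mathbb E\bar Y=X$ and $\mathbb E\|\bar Y-X\|_F^2\le K/q$. Given the Poisson counts, $Y$ has mean $\bar Y$ and variance at most $17Z/q^2$. This proves the error bound.

Given the counts, each transmitted matrix obeys the same variance bound, and its mean lies between $0$ and $\bar Y$. Its expected squared norm is therefore at most $19K$. Its integer entries have average second moment at most $19q^2$, which gives the cost. □

The next routines are deterministic and are needed only for irregular designs.

**Lemma 4** *(a) Let the agents hold nonnegative numbers with sum $x$, and let $\rho>0$ be known. At cost $C\Lambda\log(2+x/\rho)$, all obtain a number $\hat x\in[x,x+\rho]$.*

*(b) Let the agents hold symmetric matrices with $\sum_i\|X_i\|_*\le\tau$, where $\tau$ is known, and let $\ell\ge1$ be an integer. At cost $C\Lambda K\ell$, all obtain a symmetric $Y$, and each keeps a symmetric residual $E_i$, such that $Y+\sum_iE_i=\sum_iX_i$ and $\sum_i\|E_i\|_F\le4\tau/\sqrt\ell$.*

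*Proof:* For (a), round the inputs up to multiples of $\rho/(2n)$ and add them exactly. The root rounds up to a multiple of $\rho/2$. Lemma 1 gives the cost.

For (b), we first show that the symmetric matrices of rank at most $\ell$ and nuclear norm at most $\omega\delta$ contain a Frobenius $\delta/\sqrt{2\ell}$-net of log-size at most $CK\ell\log(2+\omega)$.

By [20, Lemma 3.1], the $K\times K$ matrices of rank at most $r$ and unit Frobenius norm have a $\zeta$-net of size $(9/\zeta)^{(2K+1)r}$ for $\zeta\le1$. Discretizing the norm as well, those of norm at most $b$ have a $\zeta$-net of log-size $CKr\log(2+b/\zeta)$. Now sort the eigenvalues by decreasing modulus and group the indices in $[2^p,2^{p+1})$, for $2^p\le\ell$. Group $p$ has rank at most $2^p$ and Frobenius norm at most $\omega\delta2^{-p/2}$. Cover it to accuracy $\delta2^p/(8\ell^{3/2})$. The accuracies sum to at most $\delta/(4\sqrt\ell)$, and the log-sizes sum to at most

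$$CK\sum_{2^p\le\ell}2^p\log\big(2+8\omega(\ell/2^p)^{3/2}\big)\le CK\ell\log(2+\omega).$$

Moving the net points into the set at most doubles the radius, which proves the claim.

Node $v$ forms the sum $Z_v$ of its input and its children's messages. It shrinks all eigenvalues toward zero by the $(\ell+1)$th largest modulus, stopping at zero; if $\ell\ge K$, it leaves them unchanged. This writes $Z_v=Z_v'+F_v$ with

$$\operatorname{rank}Z'_v\le\ell,\qquad\|Z_v\|_*=\|Z_v'\|_*+\|F_v\|_*.$$

The operator norm of $F_v$ is at most $\|F_v\|_*/\ell$, so $\|F_v\|_F\le\|F_v\|_*/\sqrt\ell$.

Let $\delta=\tau/n$, except that the root uses $\delta=\tau$. The node sends $\omega=\lceil\|Z_v'\|_*/\delta\rceil$ and the net point $Y_v$ nearest to $Z_v'$. Its host keeps $Z_v-Y_v$. As $Y_v-Z_v'$ has rank at most $2\ell$, its nuclear norm is at most $\delta$.

By induction up the tree, $\|Z_v'\|_*$ plus the sum of $\|F_u\|_*$ over the subtree of $v$ is at most the total nuclear norm of the subtree's inputs plus $\tau/n$ per node. Lemma 1 then gives the cost. At the root we get $\sum_v\|F_v\|_*\le2\tau$. Shrinkage and quantization thus each contribute at most $2\tau/\sqrt\ell$ to the residuals. □

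### 3.3. The proposed method

Let $\sigma$ be a small constant multiple of $\varepsilon$. The data are processed in *chunks* $k=1,2,\dots$. Agent $i$'s part of chunk $k$ is

$$(X_{i,k},z_{i,k})=\sum_t\alpha_{k,t}\,(P_i[t],s_i[t]),$$

where the $\alpha_{k,t}\ge0$ depend only on the design and $\sum_k\alpha_{k,t}\le1$. Data that have arrived but are not yet processed form the *backlog*.

Write $X_k=\sum_iX_{i,k}$ and $z_k=\sum_iz_{i,k}$. Let $D_{i,k}=\sum_{l\le k}X_{i,l}$, with $I$ added for the agent $o$. Put $D_k=\sum_iD_{i,k}$ and $\eta_k=\sum_{l\le k}z_l$.

**The mean.** The agents share a vector $\hat\theta_k$ and a matrix $V_k$, and each keeps a private vector $r_i$. Initially $\hat\theta_0=r_i=0$. For chunk $k$, they form

$$u_i=r_i+z_{i,k}-X_{i,k}\hat\theta_{k-1}.$$

They apply Lemma 2 to the vectors $(\sigma V_k)^{-1/2}u_i$ and undo the scaling to obtain $y$ and $e_i$. They then set

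$$\hat\theta_k=\hat\theta_{k-1}+V_k^{-1}y,\qquad r_i=e_i-D_{i,k}V_k^{-1}y+\mathbf 1_{\{i=o\}}\,y.\tag{6}$$

This preserves the identity $\sum_ir_i=\eta_k-D_k\hat\theta_k$. Every agent announces $\mathcal N(\hat\theta_k,W^{-1})$, where $k$ is the latest chunk. It remains to specify the chunks, $V_k$ and $W$.

**Regular designs.** Put $t_k=(1+\sigma/(\kappa K))^k-1$, and let $\alpha_{k,t}$ be the length of $(t-1,t]\cap(t_{k-1},t_k]$. Chunk $k$ is processed at instant $\lceil t_k\rceil$, with $V_k=\kappa(1+t_k)I$.

An *epoch* consists of $\lceil\sqrt{K/\sigma}\rceil$ chunks. Put $\gamma=2\sqrt{\sigma/K}$. The matrices of any $2^j$ epochs ending with chunk $k$ sum to at most $2^j\gamma(1+t_k)I$. At the end of epoch $p$, let $2^j$ be the largest power of two dividing $p$. The agents divide their matrices from the last $2^j$ epochs by $2^j\gamma(1+t_k)$, sum them by Lemma 3 with $q=8^j$, and rescale.

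The completed epochs are a disjoint union of such blocks, at most one for each $j$. At time $t$, the agents add $I$ to the estimates of these blocks. They take $W$ to be the Frobenius projection of the result onto the symmetric matrices $\succeq(1+t)I$.

**Arbitrary designs.** The agents share a matrix $W_k$, with $W_0=I$, and use $W=W_k$ and $V_k=W_k/0.9$. To *whiten* a matrix $X$ by $W$ is to form $W^{-1/2}XW^{-1/2}$. Choose $J$ with $\sqrt{K/\sigma}\le2^J<2\sqrt{K/\sigma}$, and put

$$\tau_j=2^{j+2}\sigma,\qquad\ell_j=\lceil256K\,2^{-3(J-j)/2}\rceil,\qquad0\le j\le J.$$

At each instant, the agents set $\rho=\sigma$ and repeat the following steps, where $k$ is the index of the next chunk.

1. Let $x$ be the total trace of the backlog matrices, whitened by $W_{k-1}$. Compute $\hat x$ by Lemma 4(a). If $\hat x\le4\sigma$, stop for this instant.
2. Take the fraction $\sigma/\hat x$ of every backlog as chunk $k$, and set $\rho=\hat x/4$.
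3. Let $j\le J$ be the largest index such that $2^j$ divides $k$. Sum the matrices of the last $2^j$ chunks by Lemma 4(b), whitened by $W_{k-1}$ and with parameters $\tau_j,\ell_j$. Then undo the whitening. If $j=J$, the inputs also include the residuals of the previous sum of level $J$.
4. The chunks $1,\dots,k$ split into blocks of level $J$ and at most one block of each lower level. Let $W_k$ be $I$ plus the estimates of these blocks, and perform (6).

## 4. ANALYSIS

### 4.1. Upper bounds

We begin with the update of the mean, which is common to both cases.

**Lemma 5** *Suppose that $\sigma\le1/(4\kappa)$, that the $V_k$ depend only on the design, and that*

$$D_k\preceq V_k\preceq\kappa D_k,\qquad\operatorname{tr}(D_{k-1}^{-1}X_k)\le2\sigma\qquad\text{for all }k.$$

*Then each update (6) costs at most $CK\Lambda$. At any time when the total backlog matrix $X$ satisfies $\operatorname{tr}(D_k^{-1}X)\le5\sigma$, the first term of (2) has expectation at most $C\sigma$.*

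*Proof:* Write $|u|_k=\|D_k^{-1/2}u\|$, which is nonincreasing in $k$. Put $g_k=\eta_k-D_k\hat\theta_k$ and $b_k=(\mathbb E|g_k|_k^2)^{1/2}$.

Let $(X,z)$ be any combination of the pairs $(P_i[t],s_i[t])$ with fixed weights in $[0,1]$, and suppose that $x=\operatorname{tr}(D_k^{-1}X)\le1$. We have

$$z-X\hat\theta_k=(z-X\theta)+XD_k^{-1}(D_k\theta-\eta_k)+XD_k^{-1}g_k.$$

Since all weights are at most one, the centered vectors $z-X\theta$ and $D_k\theta-\eta_k$ have covariances at most $X$ and $D_k$, respectively. Hence

$$\big(\mathbb E|z-X\hat\theta_k|_k^2\big)^{1/2}\le2\sqrt x+xb_k.\tag{7}$$

Let $u=\sum_iu_i=g_{k-1}+z_k-X_k\hat\theta_{k-1}$ and $e=\sum_ie_i$. By (6),

$$g_k=(I-D_kV_k^{-1})u+D_kV_k^{-1}e.$$

With respect to $|\cdot|_k$, the two matrices have norms at most $1-1/\kappa$ and $1$. Also $\mathbb E|e|_k^2\le\kappa\sigma$, whatever the inputs of Lemma 2. Therefore

$$b_k\le(1-1/\kappa)(1+2\sigma)\,b_{k-1}+C\sqrt\sigma.$$

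The factor is at most $1-1/(2\kappa)$. So $b_k\le C\sqrt\sigma$, and also $\mathbb E|y|_k^2\le C\sigma$. If the backlog at time $t$ is $(X,z)$, the first term of (2) is at most $|g_k+z-X\hat\theta_k|_k^2$. Thus (7) proves the accuracy claim.

For the cost of update $k+1$, sum its inputs over a set $S$, writing a subscript $S$ for such sums. With $\Delta=V_k^{-1}y$, the result is

$$e_S-D_{S,k}\Delta+\mathbf 1_{\{o\in S\}}\,y+(z_{S,k+1}-X_{S,k+1}\hat\theta_k).$$

In the norm $|\cdot|_k$, the second moment of each term is bounded by an additive function of $S$ with total at most $C\sigma$. For the first term this holds because the $e_i$ are uncorrelated. For the second, $|D_{S,k}\Delta|_k^2\le\Delta^\top D_{S,k}\Delta$ and $\Delta^\top D_k\Delta\le|y|_k^2$. For the third it is immediate, and for the fourth it follows from (7). As $V_{k+1}\succeq D_k$, Lemma 2 applies with $A=C$. □

**Theorem 1** *For $0<\varepsilon\le1$ and $T\ge2$, the method for regular designs is $\varepsilon$-accurate on every $\kappa$-regular design, and its cost is at most*

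$$C\big(\Lambda K^2/\varepsilon+NK^{5/2}/\sqrt\varepsilon\big)\ln T.$$

*Proof:* The matrix $D_k$ is the linear interpolation of $D[\cdot]$ at $t_k$. So $(1+t_k)I\preceq D_k\preceq V_k$ and $\operatorname{tr}(D_{k-1}^{-1}X_k)\le\sigma$. The backlog is always part of the next chunk, and Lemma 5 applies. There are at most $CK\sigma^{-1}\ln T$ chunks, which gives the first term of the cost.

By Lemma 3, a block of $2^j$ epochs completed by time $t$ has mean square error at most

$$18K\,8^{-j}\big(2^j\gamma(1+t)\big)^2=72\sigma\,2^{-j}(1+t)^2.$$

The unfinished epoch has Frobenius norm at most $2\sqrt K\gamma(1+t)=4\sqrt\sigma(1+t)$. Projection onto a convex set containing $D[t]$ does not increase the error. Summing root mean square errors gives $\mathbb E\|W-D[t]\|_F^2\le C\sigma(1+t)^2$.

Both $W$ and $D[t]$ are $\succeq(1+t)I$. By (2), (3) and Lemma 5, the expected divergence is at most $C\sigma\le\varepsilon$.

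There are at most $C\sqrt{K/\sigma}\ln T$ epochs. At most a fraction $2^{-j}$ of them use level $j$, at cost $CNK^2(j+1)$ each. This gives the second term. □

The second theorem needs neither boundedness nor excitation. In it, $\frac12\ln\det D[T]$ is the mutual information between $\theta$ and all the data.

**Theorem 2** *For $0<\varepsilon\le1$, the method for arbitrary designs is $\varepsilon$-accurate on every design, and its cost is at most*

$$C\Lambda\Big(T+\big(K/\varepsilon+K^{3/2}/\sqrt\varepsilon\big)\ln\det D[T]\Big).$$

*Proof:* We show by induction that

$$\|D_k^{-1/2}(W_k-D_k)D_k^{-1/2}\|_F\le14\sqrt\sigma.\tag{8}$$

For small $\sigma$, this implies $0.9D_k\preceq W_k\preceq1.1D_k$, and hence $W_l\preceq2W_k$ for $l\le k$. If $W\preceq aW'$, then whitening by $W'$ instead of $W$ multiplies the Frobenius and nuclear norms by at most $a$.

Assume (8) before chunk $k$. Each chunk has whitened trace at most $\sigma$ when it is created. So the last $2^j$ chunks have total nuclear norm at most $\tau_j/2$ in step 3. The carried residuals add at most $2\sqrt K\cdot4\tau_J/\sqrt{\ell_J}=\tau_J/2$. Thus Lemma 4(b) applies, with error at most

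$$4\tau_j/\sqrt{\ell_j}\le2\sqrt\sigma\,2^{-(J-j)/4}.$$

The errors of level $J$ telescope, so $W_k-D_k$ contains at most one error from each level. Summing them, with a factor $1.1$ for the change to whitening by $D_k$, gives (8).

Lemma 5 now applies with $\kappa=2$, and each instant ends with a backlog satisfying $\operatorname{tr}(D_k^{-1}X)\le5\sigma$. Together with (2), (3) and (8), this bounds the expected divergence by $C\sigma\le\varepsilon$.

Next we count the chunks. Step 2 removes at most a quarter of the backlog, and $\frac12W_{k-1}\preceq W_k\preceq\frac32W_{k-1}$. So successive values $x,x'$ within an instant satisfy $x/2\le x'\le2x$.

We claim that $x\ge\hat x/2$ whenever a chunk is created. For the first chunk of an instant, this holds because $\rho=\sigma<\hat x/4$. It persists because the next precision is $\rho=\hat x/4\le x/2\le x'$. Hence $\operatorname{tr}(D_{k-1}^{-1}X_k)\ge0.45\sigma$, and each chunk raises $\ln\det D_k$ by at least $\sigma/3$. There are at most $3\sigma^{-1}\ln\det D[T]$ chunks.

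The first measurement of an instant costs $C\Lambda\log(2+x/\sigma)$. Since $x$ falls by at most a factor of two per chunk and ends at or below $4\sigma$, this is at most $C\Lambda$ times one plus the number of chunks in that instant. Later measurements have $x'\le8\rho$ and cost $C\Lambda$. Averaged over chunks, steps 3 and 4 cost at most

$$C\Lambda K\Big(1+\sum_{j\le J}2^{-j}\ell_j\Big)\le C\Lambda\big(K+K^{3/2}\sqrt\sigma\big).$$

Multiplying by the number of chunks completes the proof. □

### 4.2. Lower bounds

The central step concerns a single sum. Lemma 2 computes a Gaussian sum to any fixed relative distortion with $O(K\Lambda)$ bits, whatever the variances. We show that interaction cannot improve on this. Two interleaved families of cuts must share information about local sums, and the shared amounts add over all scales.

**Theorem 3** *There are absolute constants $\delta,c>0$ such that every connected graph with $N\ge2$ has weights $\mu_i\ge1$, with total $\bar\mu$, for which the following holds. Let the agents hold independent vectors $x_i\sim\mathcal N(0,\mu_iI_K)$. Any protocol after which every agent estimates $\sum_ix_i$ with mean square error at most $\delta K\bar\mu$ costs at least $cK\Lambda$.*

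*Proof:* Put $A=2^{40}$ and $\delta=1/(960A^2)$. For a set $U$ of agents, write $\mu(U)$ and $x(U)$ for the sums over $U$, and $\partial U$ for the links leaving $U$. Let $\Pi_F$ be the strings carried by a set $F$ of links.

*Step 1: the weights.* Fix an agent $o$, and call the distance from $o$ the *depth*. For $5\le j\le j^*$, take a largest $R_j$-separated set. Discard the point at distance less than $R_j/2$ from $o$, if there is one. At least half of the points remain. For the remaining points $p$, the balls $B_p=\{v:d(v,p)<R_j/2\}$ are disjoint and avoid $o$.

From each $p$, take the first $R_j/4$ vertices of a shortest path to $o$. Let $Q_j$ be the union of these segments. Then $|Q_j|\ge L_j/8$, and $Q_j\cap B_p$ has at most one vertex of each depth. Define

$$\mathcal K_j=\{k:2^{j-2}\le k<2^{j-1}\},\qquad M=\sum_{j=5}^{j^*}|\mathcal K_j|\,|Q_j|.$$

The sets $\mathcal K_j$ are disjoint, and (4) and (5) give $\Lambda\le C(N+M)$.

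If $M<N$, take $\mu_i=1$. Agent $i$ must estimate the sum of the other inputs, which is independent of $x_i$ and of the coins. By the Gaussian rate-distortion bound, its links carry at least $\frac K2\log_2\frac{N-1}{\delta N}\ge K$ bits in expectation. The cost is then at least $NK/2\ge cK\Lambda$.

From now on $M\ge N$, and we put

$$\mu_v=1+\sum_j|\mathcal K_j|\,\mathbf 1_{\{v\in Q_j\}},\qquad\text{so that }\bar\mu\le2M.$$

By Markov's inequality, we can fix all coins so that the cost and the mean square error of $o$ each grow by a factor of at most three.

*Step 2: errors add over disjoint sets.* Define

$$\mathcal E(U)=\mathbb E\big\|x(U)-\mathbb E[x(U)\mid\Pi_{\partial U}]\big\|^2.$$

We claim that disjoint sets $U_1,U_2,\dots$ that avoid $o$ satisfy

$$\sum_l\mathcal E(U_l)\le3\delta K\bar\mu.\tag{9}$$

Call the inputs of a set *consistent* with given boundary strings if its agents, reading their incoming bits from these strings, produce the outgoing bits. Consider any partition of the agents. By induction on the bits sent, the strings between the parts take given values exactly when the inputs of every part are consistent with them.

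Apply this to the partition formed by the $U_l$ and the remaining agents. Given all the boundary strings, the inputs of the parts are independent. The law of the inputs of $U_l$ is their prior restricted to the consistent values, which is also their law given $\Pi_{\partial U_l}$ alone. The estimate of $o$ is a function of the boundary strings and the inputs of its own part. Its mean square error is therefore at least $\sum_l\mathcal E(U_l)$, proving (9).

*Step 3: scales add.* Let $b=2^{j^*}$, and let $a$ be uniform modulo $2^b$. For $0\le k\le b$, let $F_k(a)$ consist of the links between depths $h$ and $h+1$ with $h\equiv a\pmod{2^k}$. For $k<b$,

$$F_k(a)=F_{k+1}(a)\cup F_{k+1}(a+2^k).$$

With entropy $\mathsf H$ and mutual information $\mathsf I$ in nats, put

$$\Phi_k=2^k\,\mathbb E_a\,\mathsf H(\Pi_{F_k(a)}),\qquad \mathsf I_k(a)=\mathsf I\big(\Pi_{F_{k+1}(a)};\Pi_{F_{k+1}(a+2^k)}\big).$$

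The identity for $F_k(a)$ gives $2^k\,\mathbb E_a\mathsf I_k(a)=\Phi_{k+1}-\Phi_k$. Each link lies in $F_b(a)$ for at most one $a$. Since the strings of a link are prefix-free,

$$\sum_{k<b}2^k\,\mathbb E_a\mathsf I_k(a)\le\Phi_b\le\sum_{\text{links }e}\mathsf H(\Pi_e)\le\text{cost}.\tag{10}$$

*Step 4: most cells are well behaved.* A *cell* is a connected component of $G$ after the removal of $F_k(a)$. It spans at most $2^k$ depths. For fixed $a$, any two cells, of any scales, are nested or disjoint. Let $U_k(v,a)$ be the cell containing $v$.

Choose $(j,k,v)$ uniformly among the $M$ triples with $k\in\mathcal K_j$ and $v\in Q_j$, independently of $a$. Let $B_p$ be the ball of the segment of $v$. Let $U^+$ be the cell of $v$ at scale $2^{j-1}$, which contains $U_{k+1}(v,a)$ and spans at most $\sqrt{R_j}$ depths. We bound the probabilities of three failures.

(i) *$\mu(U^+)\ge R_j/4$.* If the connected set $U^+$ leaves $B_p$, it has at least $R_j/4$ vertices in $B_p$. So (i) implies $\mu(U^+\cap B_p)\ge R_j/4$, and in the absence of (i) we have $U^+\subset B_p$. For fixed $j$ and $a$, the distinct sets $U^+\cap B_p$ are disjoint, and each contains at most $\sqrt{R_j}$ vertices of $Q_j$. Thus (i) affects at most $4\bar\mu/\sqrt{R_j}$ vertices of $Q_j$. Its probability is at most $\sum_{j\ge5}2^{j+1}/\sqrt{R_j}<0.01$.

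(ii) *Failure (i) does not occur, but $\mu(U_{k+1}(v,a))>A\,\mu(U_k(v,a))$.* Without (i), the ratios $\mu(U_{k+1})/\mu(U_k)\ge1$, for $k\in\mathcal K_j$, have product at most $R_j=2^{4|\mathcal K_j|}$. At most a tenth of them exceed $A$, so the probability is at most $0.1$.

(iii) *The cell $U=U_{k+1}(v,a)$ avoids $o$ and has $\mathcal E(U)>60\delta K\mu(U)$.* For fixed $a$, the maximal cells with these two properties are disjoint. By (9), their total weight is at most $\bar\mu/20\le M/10$. A vertex $v$ occurs in fewer than $\mu_v$ triples, so the probability is at most $0.1$.

Call $v$ *good* for $(k,a)$ if none of these failures occurs with shift $a$ or with shift $a+2^k$. Both shifts are uniform, so this has probability at least $1-2(0.21)>1/2$. If $g(k,a)$ is the number of good vertices, then

$$\sum_k\mathbb E_a\,g(k,a)\ge M/2.\tag{11}$$

*Step 5: good cells force shared information.* Fix $k\in\mathcal K_j$ and $a$. For a good $v$, let $U=U_{k+1}(v,a)$ and $U'=U_{k+1}(v,a+2^k)$. Both contain $U_k(v,a)=U_k(v,a+2^k)$, so

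$$\mu(U\cap U')\ge\sqrt{\mu(U)\mu(U')}\,/A.$$

Both lie in $B_p$, so they avoid $o$ and each holds at most $2^{k+1}$ vertices of $Q_j$. Repeatedly pick a good vertex and discard the good vertices in its two cells. This yields $q\ge g(k,a)/2^{k+2}$ pairs $(U_l,U'_l)$ in which the $U_l$ are disjoint and the $U_l'$ are disjoint.

Stack the vectors $x(U_l)/\sqrt{\mu(U_l)}$ into $Z$, and the vectors $x(U'_l)/\sqrt{\mu(U'_l)}$ into $Z'$. Each is standard Gaussian in $\mathbb R^{qK}$, and $\mathbb E\langle Z,Z'\rangle\ge qK/A$. Let

$$\hat Z=\mathbb E[Z\mid\Pi_{F_{k+1}(a)}],\qquad\hat Z'=\mathbb E[Z'\mid\Pi_{F_{k+1}(a+2^k)}].$$

These sets of links contain the boundaries of the respective cells. Since (iii) does not occur, each estimate has mean square error at most $60\delta qK=qK/(16A^2)$. By the Cauchy-Schwarz inequality, $\mathbb E\langle\hat Z,\hat Z'\rangle\ge qK/(2A)$.

Under the product of the laws of the two families of strings, $\hat Z$ and $\hat Z'$ are conditional expectations of independent standard Gaussian vectors. For $\lambda=1/(4A)$, Jensen's inequality in each argument gives

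$$\mathbb E_{\rm product}\,e^{\lambda\langle\hat Z,\hat Z'\rangle}\le(1-\lambda^2)^{-qK/2}\le e^{qK\lambda^2}.$$

The Donsker-Varadhan inequality, $D_{KL}(P\|Q)\ge\mathbb E_Pf-\ln\mathbb E_Qe^f$, now yields

$$\mathsf I_k(a)\ge qK\Big(\frac\lambda{2A}-\lambda^2\Big)=\frac{qK}{16A^2}\ge\frac{K\,g(k,a)}{64A^2\,2^k}.$$

By (10) and (11), the cost is at least $cKM\ge cK\Lambda$. □

We can now show that the method of Theorem 1 is optimal.

**Theorem 4** *There is an absolute constant $\varepsilon_0>0$ such that, for every connected graph with $N\ge2$ and all $K\ge1$, $\kappa\ge2$, $0<\varepsilon\le\varepsilon_0$ and $T\ge(K/\varepsilon)^2$,*

$$c\Big(\frac{\Lambda K^2}\varepsilon+\frac{NK^{5/2}}{\sqrt\varepsilon}\Big)\ln T\le B^*\le C\Big(\frac{\Lambda K^2}\varepsilon+\frac{NK^{5/2}}{\sqrt\varepsilon}\Big)\ln T.$$

*Here $c$ is absolute and $C$ depends only on $\kappa$.*

*Proof:* Theorem 1 is the upper bound. For the lower bound, it suffices to obtain each term separately.

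Given $\gamma\in[2\varepsilon/K,1/2]$, divide time into consecutive blocks $(t',t'']$ of length $\Delta=\lceil\gamma(1+t')\rceil$, starting from $t'=\lceil1/\gamma\rceil-1$. Then $1+t''\le(1+2\gamma)(1+t')$ and $\Delta\ge\gamma(1+t'')/2$. Since $\lceil1/\gamma\rceil\le\sqrt T$, at least $(\ln T)/(8\gamma)$ blocks end by time $T$. Both choices of $\gamma$ below are admissible when $\varepsilon_0$ is small.

*The first term.* Take the weights of Theorem 3, the constant design $H_i[t]=\sqrt{\mu_i/\bar\mu}\,I$ with $\Sigma_i=I$, and $\gamma=4\varepsilon/(\delta K)$. Then $D[t]=(1+t)I$. For one block, put

$$x_i=\sqrt{\bar\mu/\Delta}\sum_{t'<t\le t''}\big(s_i[t]-P_i[t]\theta\big)\sim\mathcal N(0,\mu_iI).$$

Regard $\theta$, the earlier data, and the deviations of the noises from their block averages as shared coins. They are independent of the $x_i$. The conversations in the block then form a protocol with inputs $x_i$. Moreover,

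$$(1+t'')\,m[t'']=\eta[t']+\Delta\theta+\sqrt{\Delta/\bar\mu}\,\sum_ix_i.$$

By (2), the mean of each agent's belief gives an estimate of $\sum_ix_i$ with mean square error at most $2\varepsilon(1+t'')\bar\mu/\Delta\le\delta K\bar\mu$. By Theorem 3, the block costs at least $cK\Lambda$. Summing over the blocks gives $c\Lambda K^2\varepsilon^{-1}\ln T$.

*The second term.* We need a set $\mathcal P$ of at least $2^{4K^2}$ matrices between $I$ and $2I$, with pairwise Frobenius distances at least $c_0\sqrt K$.

Symmetric matrices form a Euclidean space of dimension $d=K(K+1)/2$. A standard Gaussian element has operator norm at most $C\sqrt K$ with probability at least $1/2$, and its density is at most $(2\pi)^{-d/2}$. So an operator-norm ball of radius $1/2$ has volume at least $(c/\sqrt K)^d$. A Frobenius ball of radius $c_0\sqrt K$ has volume at most $(Cc_0/\sqrt K)^d$. For small $c_0$, a maximal separated subset of the operator-norm ball around $\frac32I$ is therefore large enough.

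Let $\gamma=C_1\sqrt{\varepsilon/K}$. Give all agents except agent 1 zero regressors. In each block, let $P_1[t]$ equal one independent uniform element of $\mathcal P$. Outside the blocks, let $P_1[t]=I$. Every such design is $2$-regular.

Fix a block and an agent $i\ne1$. With probability at least $1/2$, its divergence at time $t''$ is at most $2\varepsilon$. In that event, the eigenvalues in (2) lie in $[1/2,2]$ and satisfy $\sum(1/\lambda-1)^2\le C\varepsilon$. Hence the inverse covariance $W$ of its belief satisfies

$$\|W-D[t'']\|_F\le C\sqrt\varepsilon\,(1+t'').$$

Given $D[t']$, the possible values of $D[t'']$ are at distances at least $\Delta c_0\sqrt K\ge c_0C_1\sqrt\varepsilon(1+t'')/2$. For large $C_1$, the belief thus identifies the block's matrix with probability at least $1/2$.

That matrix is independent of the past, of the coins and of agent $i$'s observations. By Fano's inequality, the links of agent $i$ carry at least $\frac12\log_2|\mathcal P|-1\ge K^2$ bits in expectation during the block. Summing over agents and blocks gives an average cost of at least $cNK^{5/2}\varepsilon^{-1/2}\ln T$. Some fixed design costs at least the average. □

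The goal in [1] is a divergence that tends to zero. Our bounds locate the threshold for this goal.

**Corollary** *Fix $G$, $K$ and $\kappa$. For every $f(T)\to\infty$, some protocol of cost $O(f(T)\ln T)$ makes all expected divergences tend to zero on every $\kappa$-regular design. No protocol of cost $O(\ln T)$ does so.*

*Proof:* Choose increasing times $T_j$ such that $f(T)\ge2^j$ for $T\ge T_j$. During $[T_j,T_{j+1})$, run the method of Theorem 1 with $\varepsilon=2^{-j}$, letting it process all earlier data at time $T_j$. The cost up to any $T$ in this interval is $O(2^j\ln T)$.

Conversely, use the constant design in the proof of Theorem 4. For every small $\varepsilon$, the block bound applies to all sufficiently late blocks. So the cost divided by $\ln T$ has lower limit at least $c\Lambda K^2/\varepsilon$, and $\varepsilon$ is arbitrary. □

## 5. EXAMPLES

In this section we evaluate $\Lambda$ for several networks. The orders of $\nu(r)$ hold for $1\le r\le d_G$.

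| Network | Order of $\nu(r)$ | Order of $\Lambda$ |
|---|---|---|
| Complete graph or star | $N$ | $N$ |
| Square grid | $N/r^2$ | $N$ |
| Path or cycle | $N/r$ | $N\ln N$ |
| Star with arms of length $\ell$ | $N/r$ | $N\ln(1+\ell)$ |
| $w\times\ell$ grid, $w\le\ell$ | $w\ell/r^2+\ell/r$ | $N+\ell\ln\ell$ |

A square grid is thus as cheap as a complete graph, up to a constant, although its diameter is of order $\sqrt N$. A strip of length $\ell$ becomes as cheap once its width reaches $\ln\ell$.

The two terms of (1) balance at $\varepsilon=(\Lambda/N)^2/K$. For a fixed network and accuracy, the covariance dominates in high dimension. As $\varepsilon\to0$, the mean dominates. The lower bound for the mean uses a single design, so in that regime revealing all regressors in advance would save only a constant factor in the worst case.

In [1], agents communicate once per instant. Our lower bounds cover that restriction. The method for regular designs can also obey it. Each chunk needs a bounded number of passes over fixed trees, while the gaps between chunks grow linearly with $t$. When messages advance one hop per instant, the method eventually lags by at most one further chunk. With a smaller constant in $\sigma$, it is then $\varepsilon$-accurate at all sufficiently large times, at the same order of cost.

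## 6. CONCLUSION

We found the order of the number of bits needed to keep every agent near the fusion center's posterior, on every connected undirected graph, for regular designs, small $\varepsilon$ and long horizons. The network enters only through its size and the sum of its packing numbers. We did not optimize the constants, and the value of $\varepsilon_0$ given by the proof is very small. For arbitrary designs, we bounded the cost in terms of the information that the fusion center gains. We have not determined whether, in that bound, the factor $\Lambda$ of the covariance term can be replaced by $N$.
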